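# Rate-Optimal Acceleration of Faster-than-Nyquist Packets with Small Out-of-Band Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixing the time-bandwidth product (TBP) and the energy of a faster-than-Nyquist (FTN) packet leaves the number of symbols free. Computed rates rise with this number and then level off. This paper asks whether that plateau is the maximum, and which blocklength is best. For uncorrelated equal-power symbols that fill the time slot, we prove that no blocklength exceeds the plateau by more than 7.5 nats of mutual information per packet, for every real time-limited pulse, SNR and TBP. We then determine the optimum in two limits in which the packet's out-of-band energy is negligible against the noise. At high SNR, the excess over the plateau converges to $x-x^2/12$ for all pulse shapes, where $x$ is the marginal information per symbol interval. The optimum therefore lies at six nats per symbol and exceeds the plateau by three nats. For long packets at a fixed SNR, with pulses approaching a bandlimited pulse, the optimal acceleration converges to the maximizer of an explicit concave function. For the root-raised cosine pulse with unit roll-off, this limit is faster than the capacity-saturating rate exactly when the SNR exceeds a threshold of about 7.88 dB.

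## I. Introduction

Faster-than-Nyquist (FTN) signaling shortens the symbol interval by a factor $\tau<1$ and accepts the resulting interference [2]. For a bandlimited pulse with roll-off $\beta$, the capacity grows as $\tau$ decreases to $\tau_0=1/(1+\beta)$ and is constant thereafter [3]. Finite-blocklength rates are studied in [4], and saturation as $\tau\to0$ with finite alphabets in [5].

Kim [1] compares FTN systems at a fixed time-bandwidth product (TBP), so that the blocklength $N$ becomes a design variable. The rates computed there climb to a plateau as $\tau$ decreases. A count of signaling dimensions leads to a recommended factor $\tau^*$, which does not depend on the SNR and tends to $\tau_0$ for long packets. This leaves open whether the plateau is the largest rate, and which $\tau$ actually maximizes the rate.

The closest earlier results concern antenna arrays of fixed length and sampled Gaussian channels, where similar determinants occur. Dense arrays are analyzed in [6], and Loyka [7] observed that the useful spacing of a finite array is slightly below half a wavelength. Wan, Zhu and Dai [8], using [9], bound the gap between a midpoint-sampled aperture and a continuous one by $O(N^{-2})$, with a constant that grows with the SNR and the aperture. Sampling bounds in time appear in [10], and the continuous finite-window limit in [11]. To our knowledge, neither a bound uniform in all parameters nor the location of the optimum has been obtained.

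This work gives three results. First, the mutual information never exceeds its plateau by more than 7.5 nats. Second, when the out-of-band (OOB) energy is negligible against the noise, the rate curve converges at high SNR to a single parabola, with its peak at six nats per symbol. Third, under the same OOB condition, we find the limiting curve for long packets at every fixed SNR, for pulses that approach a bandlimited one. At sufficiently high SNR the optimal $\tau$ then stays away from $\tau_0$ however long the packet is. The last two results also hold for the normal approximation used in [1].

The third result rests on the strong Szegő theorem. The first two need estimates that are uniform in the SNR. For the second we borrow displacement identities [15], characteristic functions of triangular operators [16], and the use of normal families to prove universality [17].

Section II describes the model. Section III states the three results, and Section IV derives the optimal signaling rates. Section V concludes. The main proofs are in the appendices.

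## II. Discrete-Time FTN Channel Model

### A. FTN system model and assumptions

We use the time-limited model of [1]. A packet occupies $T_x$ seconds and a nominal band $|f|\le W$, so its TBP is $\Omega=2WT_x$. The pulse $p$ is real, has unit energy and has duration $T_p<T_x$. Its energy outside the band is at most $\epsilon_W$, and its autocorrelation is $h$.

The $N\ge2$ complex symbols are uncorrelated, have equal power, and fill the slot. With $D\triangleq T_x-T_p$ and Nyquist interval $T=(1+\beta)/(2W)$, their spacing is
$$\Delta\triangleq\tau T=\frac{D}{N-1},\qquad\text{so that}\qquad \frac{\tau}{\tau_0}=2W\Delta .$$
At SNR $\rho$, the packet energy relative to the noise density is $E\triangleq\rho\Omega$. Its OOB part is at most
$$\eta\triangleq\epsilon_W\rho\Omega .$$

Matched filtering yields $N$ parallel complex Gaussian channels. Their SNRs $\lambda_n$ are the eigenvalues of $\frac EN[h((i-j)\Delta)]_{0\le i,j<N}$. Put $w(\lambda)\triangleq1-(1+\lambda)^{-2}$ and
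$$I_N\triangleq\sum_n\ln(1+\lambda_n),\qquad V_N\triangleq\sum_n w(\lambda_n),\qquad B_N\triangleq I_N-q\sqrt{V_N}, \tag{1}$$
where $q=Q^{-1}(P_e)$ for a fixed block error rate $P_e$.

The quantity $I_N$ is the mutual information per packet with Gaussian symbols. The normal approximation of [1] satisfies $\Omega R_{\rm NA}\ln2=B_N+\frac12\ln\Omega$. Maximizing it over $N$ is therefore the same as maximizing $B_N$.

### B. The plateau and the marginal information rate

As $N\to\infty$ with everything else fixed, the quantities (1) converge to *plateau values* $I_\infty,V_\infty,B_\infty$. These are given by (1) with the eigenvalues of the kernel $\frac EDh(t-s)$ on $[0,D]$.

Let $p_t=p(\cdot-t)$. The *marginal information rate*, in nats per second, is
$$\kappa\triangleq\frac ED\,p_0^*\Big(I+\frac ED\int_0^Dp_tp_t^*\,dt\Big)^{-1}p_0
=\min_{a\in L^2[0,D]}\Big\{\frac ED\Big\|p_0-\int_0^Da(t)p_t\,dt\Big\|^2+\|a\|^2\Big\}. \tag{2}$$
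Since $h$ is even, replacing $p_0$ by $p_D$ does not change (2). Hence $\kappa$ is the derivative of $I_\infty$ with respect to $D$ at fixed power $E/D$ (cf. [12]).

By (2), this derivative is nonincreasing in $D$. By Szegő's first theorem, its limit is $\int\ln(1+\frac ED|\hat p|^2)\,df$. Since $E/D\ge2W\rho$, we obtain
$$2WC\le\kappa\le \frac{I_\infty}{D},\qquad C\triangleq\frac1{2W}\int_{-\infty}^\infty\ln\big(1+2W\rho|\hat p(f)|^2\big)\,df. \tag{3}$$
Here $C$ is the FTN capacity as $\tau\to0$, in nats/s/Hz.

## III. Rate of FTN Versus the Blocklength

### A. Universal upper bound

**Theorem 1 (Bounded overshoot).** *In the model of Section II, for every pulse, SNR, TBP and $N\ge2$,*
$$\boxed{I_N\le I_\infty+7.5} \tag{4}$$
*and*
$$-1\le V_\infty-V_N\le18\,(I_\infty-I_N+20). \tag{5}$$

*Proof:* See Appendix A. ∎

*Remark 1:* By (5),
$$\big|(B_N-B_\infty)-(I_N-I_\infty)\big|\le\frac{18|q|}{\sqrt{V_\infty}}\big(|I_N-I_\infty|+20\big). \tag{6}$$
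Whenever $V_\infty\to\infty$, the two differences therefore have the same limits, finite or infinite.

### B. High-SNR limit

**Theorem 2 (Parabola law).** *Consider any sequence of pulses, SNRs and TBPs such that*
$$\eta\to0,\qquad \kappa/W\to\infty,\qquad\kappa D\to\infty. \tag{7}$$
*If the blocklengths satisfy $\kappa\Delta\to x\in[0,\infty)$, then*
$$\boxed{B_N-B_\infty\to x-\frac{x^2}{12}.} \tag{8}$$
*If $\kappa\Delta\to\infty$, then $B_N-B_\infty\to-\infty$. The same statements hold for $I_N-I_\infty$.*

*Proof:* See Appendix B. ∎

*Remark 2:* By (3), the last two conditions in (7) hold when $C\to\infty$ and $WD$ is bounded away from zero. The pulses need not converge or have uniformly smooth spectra.

A truncated root-raised cosine (RRC) pulse with fixed $\beta>0$ has $\epsilon_W=O((WT_p)^{-3})$. It satisfies (7) if, for example, $D=T_p$, $\rho\to\infty$ and $\Omega/\sqrt\rho\to\infty$. In particular, the constant in (4) cannot be lowered below 3.

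### C. Long packets at a fixed SNR

Normalize $2W=1$, so that $\Delta=\tau/\tau_0$. Let $p$ be a real unit-energy pulse that is bandlimited to $|f|\le\frac12$. Assume that $\int t^2p(t)^2dt<\infty$ and that $S\triangleq|\hat p|^2$ is positive almost everywhere in the band.

The packet of TBP $\Omega$ uses a time-limited pulse $p_\Omega$. We assume that, as $\Omega\to\infty$,
$$\frac{T_p}{\Omega}\to0,\qquad\eta\to0,\qquad\int(1+t^2)\,|p_\Omega(t)-p(t)|^2dt\to0. \tag{9}$$
At a fixed SNR, RRC pulses with $\beta>0$ satisfy (9) when truncated to $\Omega^{1/3}\ll T_p\ll\Omega$.

Put $g\triangleq\ln(1+\rho S)$, so that $C=\int g\,df$, and let $\mu\triangleq C-\int\frac{\rho S}{1+\rho S}\,df$. Then $0<\mu<C$. For $0\le\theta\le1$, define
$$\boxed{\Phi(\theta)\triangleq\mu\theta-\iint g(f)g(f')K_\theta(f-f')\,df\,df',} \tag{10}$$
where
$$K_\theta(u)\triangleq\sum_{m\ne0}\frac{\theta^2}{4\pi^2(\theta u-m)^2}=\frac{\theta^2}{4\sin^2(\pi\theta u)}-\frac1{4\pi^2u^2}.$$

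**Theorem 3 (Long-packet limit).** *Fix $\rho>0$, let $\Omega\to\infty$ under (9), and suppose that $\tau/\tau_0\to\theta\in[0,\infty]$.*

1. *If $\theta\le1$, then $\limsup(B_N-B_\infty)\le\Phi(\theta)$. If also $\tau\le\tau_0$ throughout, then $B_N-B_\infty\to\Phi(\theta)$.*
2. *If $\theta>1$, then $B_N-B_\infty\to-\infty$.*

*The same statements hold for $I_N-I_\infty$.*

*Proof:* See Appendix C. ∎

## IV. FTN System Design

Let $N_{\rm opt}$ be any maximizer of $B_N$ over $N\ge2$, and let $\tau_{\rm opt}$ be its acceleration factor. Everything in this section also holds with $I_N$ as the objective.

### A. Signaling rate at high SNR

**Corollary 1 (Six nats per symbol).** *Under (7), a finite maximizer eventually exists, and*
$$\boxed{\kappa\,\tau_{\rm opt}T\to6,\qquad B_{N_{\rm opt}}-B_\infty\to3.}$$

*Proof:* Since $\kappa D\to\infty$, we can choose $N$ with $\kappa\Delta\to6$, and then $B_N-B_\infty\to3$. For each fixed system $B_N\to B_\infty$ as $N\to\infty$, so the supremum is eventually attained. By Theorem 2, any subsequential limit of $\kappa\Delta$ other than 6 gives a smaller value. ∎

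By (3), $N_{\rm opt}$ lies asymptotically between $2WDC/6$ and $I_\infty/6$. The best symbol rate is thus set by the information rate, and $\tau_{\rm opt}/\tau_0\to0$. The plateau value itself is already reached at twelve nats per symbol, with half as many symbols.

### B. Signaling rate for long packets

**Corollary 2.** *Under the assumptions of Theorem 3, $\Phi$ has a unique maximizer $\theta_\infty\in(0,1]$, and*
$$\tau_{\rm opt}/\tau_0\to\theta_\infty<6/C,\qquad B_{N_{\rm opt}}-B_\infty\to\Phi(\theta_\infty)\in(0,3).$$

*Proof:* For $|\theta u|<1$, $K_\theta(u)$ is a power series in $\theta$ with nonnegative coefficients and first term $\theta^2/12$. Since $g\ge0$, the function $\Phi$ is strictly concave. Moreover, $\Phi(0)=0$, $\Phi'(0)=\mu>0$ and $\Phi'(\theta)\le\mu-C^2\theta/6$. Hence $0<\theta_\infty\le6\mu/C^2$ and $0<\Phi(\theta_\infty)\le3\mu^2/C^2$. The limits follow as in Corollary 1, with $N-1=\lceil D/\theta_\infty\rceil$ as the comparison blocklength. ∎

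The dimension-based factor $\tau^*$ of [1] tends to $\tau_0$. The rate-optimal factor does so only if $\Phi'(1^-)\ge0$. For unit roll-off, this condition can be solved explicitly.

**Proposition 1 (SNR threshold).** *For the RRC pulse with $\beta=1$, we have $\theta_\infty<1$ if and only if*
$$2\ln\frac{1+\sqrt{1+2\rho}}2<\frac{\rho}{\sqrt{1+2\rho}}. \tag{11}$$
*This holds exactly for $\rho>\rho_c$, where $\rho_c\approx6.14$ (7.88 dB).*

*Proof:* See Appendix D. ∎

### C. Scope of the design rules

A condition on the OOB energy is necessary. If the time-limited pulse and the SNR are both fixed while $\Omega\to\infty$, then $\eta\to\infty$ and the overshoot tends to zero (see the end of Appendix C). With the tolerance $\epsilon_W=10^{-4}$ of [1] and $\Omega=100$, we have $\eta=0.1$ at 10 dB but $\eta=10$ at 30 dB. Theorem 1 applies in all cases.

The gains are a few nats per packet, comparable at such TBPs to the term $\frac12\ln\Omega$ of the normal approximation. Our statements concern the mutual information and that approximation. We make no claim about the exact maximum coding rate at this precision.

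## V. Conclusion

At a fixed TBP, the mutual information of FTN can exceed its plateau, but never by more than 7.5 nats. When the OOB energy is negligible, the best signaling rate at high SNR corresponds to six nats per symbol and gains three nats. For long packets satisfying (9), it is the maximizer of (10). The best constant in (4) lies between 3 and 7.5, and we do not know whether it equals 3.

## Appendix A: Proof of Theorem 1

Let $r$ be a nonzero, real, continuous, positive definite function, and let $L\ge1$ be an integer. Choose Hilbert space vectors $e_t$ with $e_s^*e_t=r(t-s)$, and unitary shifts $U_se_t=e_{t+s}$. For a positive trace-class operator $G$, put
$$F(G)\triangleq\ln\det(I+G),\qquad V(G)\triangleq\operatorname{tr}w(G).$$
With the grids $\mathcal T_j\triangleq2^{-j}\mathbb Z\cap[0,L]$, $j\ge0$, define
$$G_j\triangleq2^{-j}\sum_{t\in\mathcal T_j}e_te_t^*,\qquad G_\infty\triangleq\int_0^Le_te_t^*\,dt,\qquad\widehat G\triangleq\Big(1+\frac1L\Big)G_\infty .$$
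Let $G_j^-$ omit the last grid point, and let $G_j^+$ append one more.

The FTN packet corresponds to
$$r(t)=\tfrac EN\,h(\Delta t),\qquad L=N-1. \tag{12}$$
In that case $I_N=F(G_0)$ and $I_\infty=F(\widehat G)$, and likewise for $V$.

**Lemma 1.** *If $G'\ge\bar G$ for some average $\bar G$ of translates $U_sGU_s^*$, then*
$$0\le V(G')-V(G)\le6\,[F(G')-F(G)].$$

*Proof:* Both $w(\lambda)$ and $6\ln(1+\lambda)-w(\lambda)$ are increasing and concave on $[0,\infty)$ and vanish at zero. Their traces are therefore monotone, concave and unitarily invariant. ∎

The lemma applies to $(G,G')=(G_j^-,\widehat G)$, by averaging over $s\in[0,2^{-j}]$. It also applies to $(G_{j-1},G_j^+)$, by averaging over $s\in\{0,2^{-j}\}$.

Removing the first grid point has the same effect on $F$ as removing the last. Hence
$$y_j\triangleq F(G_j)-F(G_j^-)=\ln\Big(1+e_0^*\Big(2^jI+\sum_{t\in\mathcal T_j\setminus\{0\}}e_te_t^*\Big)^{-1}e_0\Big). \tag{13}$$
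This formula shows that $y_j$ decreases to zero, and that $F(G_j^+)-F(G_j)\le y_j$.

**Lemma 2 (Halving the spacing).** *Let $\Psi(y)\triangleq\ln\big(16+19(y+2)^2\big)$. For $j\ge1$,*
$$F(G_{j-1})\le F(G_j)-y_j+\Psi(y_j). \tag{14}$$

*Proof:* The number $M=|\mathcal T_j|$ is odd and at least 3. Represent the weighted grid vectors by $v_0,\dots,v_{M-1}\in\mathbb R^M$. Let $\mathbf R$ be the identity plus their Gram matrix, which is symmetric and Toeplitz. Writing $y=y_j$, we have $(\mathbf R^{-1})_{00}=e^{-y}$.

*Step 1: reflection.* Put
$$\mathbf A_e=I+2\sum_{k\text{ even}}v_kv_k^T,\qquad\mathbf A_o=I+2\sum_{k\text{ odd}}v_kv_k^T,\qquad\mathbf A=\tfrac12(\mathbf A_e+\mathbf A_o).$$
Let $s_1\ge\dots\ge s_M>0$ be the eigenvalues of $\mathbf A_o^{-1}\mathbf A_e$, and let $\psi(s)=2s/(1+s)$. Then
$$e^{F(G_{j-1})-F(G_j)}=\frac{\det\mathbf A_e}{\det\mathbf A}=\prod_i\psi(s_i).$$
Delete $v_{M-1}$ from $\mathbf A_e$ and call the resulting eigenvalues $s_i'$. Rank-one interlacing gives $s_i\le s'_{i-1}$.

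The reflection $v_k\mapsto v_{M-2-k}$ of the remaining vectors preserves inner products, so it extends to an orthogonal map. It exchanges even and odd indices, and therefore $s_i's'_{M+1-i}=1$.

The function $\psi$ is increasing, is less than 2, and satisfies $\psi(s)\psi(1/s)\le1$. It follows that
$$\prod_{i=4}^{M-1}\psi(s_i)\le\prod_{i=3}^{M-2}\psi(s_i')\le1,\qquad\text{so}\qquad\prod_i\psi(s_i)\le8\,\psi(s_M).$$
For $M=3$ the last bound is immediate.

Now $\psi(s_M)=\min_\xi \xi^T\mathbf A_e\xi/\xi^T\mathbf A\xi$, and $\mathbf A_e\le2\mathbf A-2v_1v_1^T$. Taking $\xi=\mathbf A^{-1}v_1$ gives
$$\psi(s_M)\le2-2v_1^T\mathbf A^{-1}v_1=2(\mathbf R^{-1})_{11}.$$
Thus
$$e^{F(G_{j-1})-F(G_j)}\le16\,(\mathbf R^{-1})_{11}. \tag{15}$$

*Step 2: the prediction-error filter.* Write the first column of $\mathbf R^{-1}$ as $e^{-y}a$, so that $a_0=1$. Let $\mathbf R'$ be the Toeplitz submatrix of order $M-1$. It is both the trailing and the leading principal submatrix. Block inversion therefore gives $\mathbf R^{-1}=(0\oplus\mathbf R'^{-1})+e^{-y}aa^T$ and $(\mathbf R'^{-1})_{00}\le e^{-y}$. Hence
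$$(\mathbf R^{-1})_{11}\le e^{-y}(1+a_1^2). \tag{16}$$

Since $\mathbf R\ge I$, we have $\|a\|^2\le a^T\mathbf Ra=e^y$. The prediction-error polynomial $a(z)=\sum_k a_kz^k$ of a positive definite Toeplitz matrix has no zeros in the closed unit disk [13, Sec. 1.7]. On $|z|=12/13$, the Cauchy–Schwarz inequality gives $|a(z)|^2\le\frac{169}{25}e^y<e^{y+2}$.

The function $y+2-\ln|a(z)|^2$ is thus nonnegative on that circle. Its mean is $y+2$ and its first Fourier coefficient is $-\frac{12}{13}a_1$. Therefore $|a_1|\le\frac{13}{12}(y+2)$. Since $16(13/12)^2<19$, (15) and (16) give (14). ∎

*Proof of (4):* On $[0,\infty)$ we have $0<\Psi'(y)<2/(y+2)$. Also $e^{\Psi(7.5)}=1730.75<e^{7.5}$. Thus $\Psi(y)\le y$ for $y\ge7.5$, and
$$F(G_{j-1})\le F(G_j)\quad\text{whenever }y_j\ge7.5. \tag{17}$$
Let $\ell\ge1$ be the first index with $y_\ell\le7.5$. By (17), (14) and Lemma 1,
$$I_N\le F(G_{\ell-1})\le F(G_\ell^-)+\Psi(y_\ell)\le I_\infty+7.5 .$$

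*Proof of (5):* Since $0\le w<1$, rank-one interlacing gives $V_N\le V(G_0^-)+1\le V_\infty+1$.

For the upper bound, Lemma 1 gives
$$V(G_j)-V(G_{j-1})\le6\,[F(G_j)-F(G_{j-1})+y_j], \tag{18}$$
$$V_\infty-V(G_j)\le6\,[I_\infty-F(G_j)+y_j]. \tag{19}$$
Now let $\ell\ge1$ be the first index with $y_\ell\le20$. Since $\Psi(20)<10$, we have $\Psi(y)\le y/2$ for $y\ge20$. For $1\le j<\ell$, (14) then gives $y_j\le2[F(G_j)-F(G_{j-1})]$. So the right side of (18) is at most $18[F(G_j)-F(G_{j-1})]$.

Put $d=I_\infty-F(G_{\ell-1})$. By (14) and Lemma 1, $d\ge-10$. Adding (18) and (19) at $j=\ell$ gives
$$V_\infty-V(G_{\ell-1})\le6d+240\le18d+360 .$$
Summing these bounds proves (5). ∎

## Appendix B: Proof of Theorem 2

We keep the notation of Appendix A and put $x_r\triangleq e_0^*(I+G_\infty)^{-1}e_0$.

**Lemma 3 (Edge universality).** *Consider a sequence of pairs $(r,L)$, where $r$ has its spectrum in the angular frequencies $[-b,b]$. Suppose that $b\to0$, $L\to\infty$ and $x_r\to x<\infty$. Then*
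$$F(G_0)-F(G_\infty)\to x-\frac{x^2}{12},\qquad y_0\to x,\qquad F(\widehat G)-F(G_\infty)\to0 .$$
*If $x>0$, then also $V(G_\infty)\to\infty$.*

*Proof:* We show that the limits depend only on $x$, and then evaluate them in one example.

For fixed $L$, all the quantities involved are continuous under uniform convergence of positive definite functions on $[-L,L]$. We may therefore assume that each spectral measure is symmetric and finitely supported. Then $e_t=e^{tA_0}e_0$ in a finite-dimensional space, where $A_0^*=-A_0$ and $\|A_0\|\le b$. Put
$$k_t=(I+G_\infty)^{-1/2}e_t=e^{tA}k_0,\qquad A=(I+G_\infty)^{-1/2}A_0(I+G_\infty)^{1/2}.$$
These have four properties:

- (P1) The eigenvalues of $A$ lie in $i[-b,b]$.
- (P2) $A+A^*=k_Lk_L^*-k_0k_0^*$.
- (P3) $\int_0^Lk_tk_t^*\,dt\le I$.
- (P4) $\|k_0\|^2=\|k_L\|^2=x_r$.

Property (P2) follows by integrating $\frac{d}{dt}e_te_t^*$ over $[0,L]$, and (P4) holds because $r$ is even. The differences $F(G_0)-F(G_\infty)$ and $F(G_0^-)-F(G_\infty)$ equal $\Gamma_{L+1}$ and $\Gamma_L$, where
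$$\Gamma_M\triangleq\ln\det\Big(I+\sum_{n=0}^{M-1}k_nk_n^*-\int_0^Lk_tk_t^*\,dt\Big).$$
Steps 1–3 use only (P1)–(P4).

*Step 1: a resolvent bound.* In a Schur basis, write $A=\Lambda+U$, with $\Lambda$ diagonal and $U$ strictly upper triangular. Put $\omega_i^2=|k_{0,i}|^2+|k_{L,i}|^2$, so that $\sum_i\omega_i^2=2x_r$. By (P2), $|U_{ij}|\le\omega_i\omega_j$.

Let $k\in\{k_0,k_L\}$ and $\delta=|z|-b>0$. Expanding the resolvent in powers of $U$ gives
$$\big|((z-A)^{-1}k)_i\big|\le\sum_{m\ge0}\frac{\omega_i}{\delta^{m+1}}\sum_{i<j_1<\dots<j_m}\omega_{j_1}^2\cdots\omega_{j_m}^2\le\frac{\omega_i}\delta\, e^{2x_r/\delta}. \tag{20}$$
Cauchy's formula on $|z|=1$ then yields $\|A^mk\|\le c$ for all $m\ge0$. The constant $c$ is uniform along the sequence once $b\le\frac12$.

*Step 2: the two ends of the packet decouple.* Put
$$\xi=(z-A)^{-1}k_0,\qquad u(z)=1-k_0^*\xi,\qquad v(z)=k_L^*\xi .$$
Take real parts in $\xi^*(z-A)\xi=\xi^*k_0$ and use (P2). This gives
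$$2\operatorname{Re}z\,\|\xi\|^2=1-|u|^2+|v|^2. \tag{21}$$
By (20), the functions $u$ and $v$ form normal families on the Riemann sphere minus the origin. Pass to any convergent subsequence.

For $\operatorname{Re}z\le0$, (21) gives $|v|\le|u|$. For $\operatorname{Re}z>0$, write
$$\xi=\int_0^Le^{-zt}k_t\,dt+e^{-zL}(z-A)^{-1}k_L .$$
By (P3), the integral has norm at most $(2\operatorname{Re}z)^{-1/2}$. By (20), the second term tends to zero. So (21) gives $|v|\le|u|$ in the limit here as well.

In the limit, $v/u$ is therefore bounded and all its singularities are removable. Since $u(\infty)=1$ and $v(\infty)=0$, Liouville's theorem gives $v\equiv0$.

Now (21) gives $|u|=1$ on the imaginary axis. Hence $u(z)\overline{u(-\bar z)}=1$ for all $z\ne0$, and $u$ has no zeros. By (20), $u(1/\zeta)$ is entire of exponential type, and its expansion begins with $1-x\zeta$. Hadamard's theorem gives
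$$u(z)=e^{-x/z}.$$
The limit does not depend on the subsequence, so for every $m\ge0$,
$$k_0^*A^mk_0\to\frac{(-1)^mx^{m+1}}{(m+1)!},\qquad k_L^*A^mk_0\to0. \tag{22}$$
The reversed path $k_{L-t}$ also satisfies (P1)–(P4). Thus (22) holds with $(A,k_0,k_L)$ replaced by $(-A,k_L,k_0)$.

Using (P2) to eliminate $A^*$, each inner product among the vectors $A^mk_0$ and $A^mk_L$ becomes a fixed polynomial in these moments. Its limit therefore depends only on $x$.

*Step 3: convergence of the determinants.* Write $\frac1{e^\zeta-1}-\frac1\zeta=\sum_m c_m\zeta^m$ for $|\zeta|<2\pi$. The map $\mathcal DX=AX+XA^*$ has spectral radius at most $2b$, and $k_tk_t^*=e^{t\mathcal D}(k_0k_0^*)$. Hence the Euler–Maclaurin expansion is exact:
$$\sum_{n=0}^{L-1}k_nk_n^*-\int_0^Lk_tk_t^*\,dt=\sum_{m\ge0}c_m\mathcal D^m(k_Lk_L^*-k_0k_0^*).$$
The $m$-th term has trace norm at most $2^{m+1}c^2|c_m|$. The series therefore converges in trace norm, uniformly along the sequence.

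If the series is truncated, the determinants defining $\Gamma_L$ and $\Gamma_{L+1}$ become fixed polynomials in the inner products of Step 2. Also, $\det(I+X)$ is Lipschitz on trace-norm bounded sets, independently of the dimension. It follows that $e^{\Gamma_L}$ and $e^{\Gamma_{L+1}}$ converge to limits that depend only on $x$.

*Step 4: evaluation.* Let $k_t$ be the vector of the first $m=\lfloor\sqrt{xL}\rfloor+1$ orthonormal polynomials on $[0,L]$. Then $k_t'=Ak_t$ with $A$ nilpotent, and $\int_0^L k_tk_t^*dt=I$. Properties (P1)–(P4) hold with $\|k_0\|^2=m^2/L\to x$.

Consider the monic orthogonal polynomial of degree $j$ on $\{0,\dots,M-1\}$. Its squared norm is $L^{-2j-1}M\prod_{i=1}^j(M^2-i^2)$ times that of the monic Legendre polynomial on $[0,L]$ [18, Sec. 2.8]. Multiplying over $j<m$ gives
$$e^{\Gamma_M}=\Big(\frac ML\Big)^{m^2}\prod_{i=1}^{m-1}\Big(1-\frac{i^2}{M^2}\Big)^{m-i}.$$
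Since $\sum_{i<m}(m-i)i^2=m^2(m^2-1)/12$, we obtain $\Gamma_L\to-x^2/12$ and $\Gamma_{L+1}\to x-x^2/12$. By Step 3 these limits hold in general. This proves the first two claims, because $y_0=\Gamma_{L+1}-\Gamma_L$.

*Step 5: the remaining claims.* Return to the general case, and put
$$n_{\rm eff}\triangleq\operatorname{tr}\big[G_\infty(I+G_\infty)^{-1}\big]=\int_0^L\|k_t\|^2dt .$$
Comparing eigenvalue by eigenvalue gives $0\le F(\widehat G)-F(G_\infty)\le n_{\rm eff}/L$ and $V(G_\infty)\ge n_{\rm eff}$. By (P2),
$$\|k_t\|^2=x_r-\int_0^t|k_0^*k_s|^2ds+\int_0^t|k_L^*k_s|^2ds. \tag{23}$$
Let $J_0,J_1$ be the Bessel functions. By (22) and Step 1, $k_0^*k_s\to\sqrt{x/s}\,J_1(2\sqrt{xs})$ and $k_L^*k_s\to0$, locally uniformly in $s$. Hence
$$\|k_t\|^2\to\varphi(t)\triangleq x\big[J_0^2(2\sqrt{xt})+J_1^2(2\sqrt{xt})\big].$$
For $x>0$ we have $\varphi(t)\sim\pi^{-1}\sqrt{x/t}$ as $t\to\infty$. Fatou's lemma then gives $n_{\rm eff}\to\infty$.

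By (P3), $\int_0^L|k_L^*k_s|^2ds\le x_r$. Thus (23) is at most $2x_r$ on $[0,L]$. On $[t_0,L-t_0]$ it is at most
$$2x_r-\int_0^{t_0}|k_0^*k_s|^2ds-\int_{L-t_0}^L|k_L^*k_s|^2ds\ \to\ 2\varphi(t_0).$$
Letting $t_0\to\infty$ shows that $n_{\rm eff}/L\to0$. ∎

*Proof of Theorem 2:* Remove the OOB part of $|\hat p|^2$. This subtracts positive operators of trace at most $\eta$. It lowers $I_N$ and $I_\infty$ by at most $\eta$, and it does not increase $V_\infty$.

Let $\kappa_{\rm in}$ be the new value of $\kappa$. Using its minimizer in (2) gives
$$\kappa_{\rm in}\le\kappa\le(1+2\eta)\kappa_{\rm in}+2\eta/D,$$
so $\kappa_{\rm in}/\kappa\to1$. In studying $I_N-I_\infty$, we may therefore assume that $h$ is bandlimited.

For the choice (12), we have $b=2\pi W\Delta$ and $L=D/\Delta$. The ratio $x_r/\Delta$ is the value of (2) at energy $EL/N$. Hence $\frac LN\kappa\Delta\le x_r\le\kappa\Delta$.

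Suppose that $\kappa\Delta\to x<\infty$. By (7), $b\to0$ and $L\to\infty$, so $x_r\to x$. Lemma 3 gives $I_N-I_\infty\to x-x^2/12$. Choosing blocklengths with $x=1$ also shows that $V_\infty\to\infty$.

Suppose instead that $\kappa\Delta\to\infty$, so that $x_r\to\infty$. Fix $X\ge8$ and choose $\ell$ with $2^{-\ell}x_r\in[X,2X)$. Consider the function $2^{-\ell}r(2^{-\ell}t)$ on $[0,2^\ell L]$. Its unit-grid operator is $G_\ell$, and its continuous operator is still $G_\infty$. Since $2^{-\ell}\kappa\Delta<4X$, Lemma 3 applies to it along any subsequence on which $2^{-\ell}x_r$ converges. This gives
$$y_\ell\ge X-o(1),\qquad F(G_\ell)-F(G_\infty)\le X-X^2/12+o(1).$$
Since $y_j\ge y_\ell$ for $j\le\ell$, (17) eventually gives $I_N\le F(G_\ell)$. Therefore $\limsup(I_N-I_\infty)\le X-X^2/12$. As $X$ is arbitrary, $I_N-I_\infty\to-\infty$.

The statements about $B_N$ follow from (6). ∎

## Appendix C: Proof of Theorem 3

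We use two classical results, in which $H^1$ denotes the Sobolev space. First, let $\sigma\ge1$ belong to $H^1(\mathbb R/\mathbb Z)$. The strong Szegő theorem [13, Ch. 6] states that its Toeplitz matrices satisfy
$$\ln\det \mathbf T_M(\sigma)-M\int_0^1\ln\sigma\ \to\ \sum_{k\ge1}k\,\big|\widehat{\ln\sigma}(k)\big|^2\qquad(M\to\infty). \tag{24}$$
Second, let $s\ge0$ be a compactly supported function in $H^1(\mathbb R)$, and let $\mathbf W_D(s)$ be the convolution operator on $L^2[0,D]$ with symbol $s$. The Kac–Akhiezer theorem [14, Ch. 10] states that
$$\ln\det(I+\mathbf W_D(s))-D\int\ln(1+s)\ \to\ \int_0^\infty t\,\big|\widehat{\ln(1+s)}(t)\big|^2dt\qquad(D\to\infty). \tag{25}$$
The left sides are nondecreasing in $M$ and $D$, because an estimation error based on a finite past is at least the error based on the infinite past. Both sides are continuous in the $H^1$ norm, with a fixed support in (25). By Dini's theorem, both limits are uniform along convergent sequences of symbols.

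The plateau eigenvalues sum to $E$ and are at most $\frac ED\sup|\hat p_\Omega|^2=O(1)$. Hence $V_\infty\to\infty$, and by (6) it suffices to treat $I_N$.

*The cases $\theta=0$ and $\theta=\infty$.* If $\theta=0$, remove the OOB energy as in Appendix B. Since $x_r\le E/N\to0$, Lemma 3 gives $I_N-I_\infty\to0=\Phi(0)$.

If $\theta=\infty$, then $N=o(\Omega)$ and $I_N\le N\ln(1+E/N)=o(\Omega)$. By (3), $I_\infty$ grows linearly in $\Omega$, so $I_N-I_\infty\to-\infty$.

*The case $0<\theta<\infty$.* Fix a smooth, even, compactly supported cutoff $0\le\chi\le1$ that equals 1 on the band. Replace $|\hat p_\Omega|^2$ by $S_\Omega=\chi|\hat p_\Omega|^2$. This changes $I_N$ and $I_\infty$ by at most $\eta$, and (9) gives $S_\Omega\to S$ in $H^1$.

Put $\rho'=E/(D+\Delta)$, which tends to $\rho$. Then $I_N=\ln\det\mathbf T_N(\sigma_\Omega)$, where
$$\sigma_\Omega(\xi)=1+\rho'\sum_mS_\Omega\Big(\frac{\xi+m}\Delta\Big).$$
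These symbols converge in $H^1$. Let $\mathcal E(\theta)$ be the right side of (24) for their limit, and let $\mathcal E(0)=\int_0^\infty t|\hat g(t)|^2dt$. Define
$$C_\Omega(\lambda)=\int\ln(1+\lambda S_\Omega)\,df,\qquad\alpha_\Omega=C_\Omega(\rho')-\frac1\Delta\int_0^1\ln\sigma_\Omega .$$
The mean value theorem, applied to $t\mapsto tC_\Omega(E/t)$, gives $(D+\Delta)C_\Omega(\rho')-DC_\Omega(E/D)\to\mu\theta$. Since $N\Delta=D+\Delta$, (24) and (25) yield
$$I_N-I_\infty=\mu\theta+\mathcal E(\theta)-\mathcal E(0)-(D+\Delta)\alpha_\Omega+o(1). \tag{26}$$

The aliasing loss $\alpha_\Omega$ has three properties:

- It is nonnegative, by subadditivity of $\ln(1+\cdot)$.
- If $\Delta\le1$, one period contains the whole band. Then $\alpha_\Omega\le\rho'\epsilon_W$, so $(D+\Delta)\alpha_\Omega\le\eta\to0$.
- If $\theta>1$, the translates of $S$ overlap on a set of positive measure. Then $\alpha_\Omega$ has a positive limit, and (26) tends to $-\infty$.

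It remains to show that $\mu\theta+\mathcal E(\theta)-\mathcal E(0)=\Phi(\theta)$ for $0<\theta\le1$. The function $g_\theta(\xi)=g(\xi/\theta)$ is supported in $\Pi=[-\frac12,\frac12]$. Its periodization $\tilde g$ is the logarithm of the limiting symbol. By Parseval's identity and scale invariance,
$$\mathcal E(\theta)=\int_\Pi\int_{\mathbb R}\frac{|\tilde g(\xi)-\tilde g(\xi')|^2}{8\pi^2(\xi-\xi')^2}\,d\xi'd\xi,\qquad
\mathcal E(0)=\int_{\mathbb R}\int_{\mathbb R}\frac{|g_\theta(\xi)-g_\theta(\xi')|^2}{8\pi^2(\xi-\xi')^2}\,d\xi'd\xi .$$
The contributions of $\Pi\times\Pi$ agree. Expand the squares on the remaining regions. In both integrals, the squared terms contribute the finite amount $\iint_{\Pi\times\Pi^c}g_\theta(\xi)^2/(4\pi^2(\xi-\xi')^2)$. Only the cross terms differ, so
$$\mathcal E(\theta)-\mathcal E(0)=-\sum_{m\ne0}\iint\frac{g_\theta(\xi)g_\theta(\xi')}{4\pi^2(\xi-\xi'-m)^2}\,d\xi\,d\xi'=-\iint g(f)g(f')K_\theta(f-f')\,df\,df' .$$
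This proves Theorem 3. ∎

*A fixed time-limited pulse.* We now justify the claim in Section IV-C. If $\Delta\to0$, then Lemma 1 and (13) give $I_N-I_\infty\le y_0\le\ln(1+E/N)\to0$. The case $\Delta\to\infty$ is as above.

If $\Delta\to\theta\in(0,\infty)$, the Toeplitz symbols are trigonometric polynomials of bounded degree and converge uniformly. Since $\hat p\ne0$ almost everywhere, the limiting aliasing loss is positive. Szegő's first theorem and (3) then give $I_N-I_\infty\to-\infty$. Hence $\sup_N(I_N-I_\infty)\to0$.

## Appendix D: Proof of Proposition 1

For $\beta=1$, we have $S(f)=1+\cos2\pi f$ on the band. Put $s=\sqrt{1+2\rho}$ and $z=(s-1)/(s+1)$. Then
$$g(f)=C+\ln|1+ze^{2\pi if}|^2,\qquad C=-2\ln(1-z),\qquad\mu=C-\frac{2z}{1+z}.$$
Let $\gamma(t)=t\hat g(t)$, so that $\mathcal E(\theta)=\sum_{k\ge1}\gamma(k\theta)^2/k$ for $0<\theta\le1$. Since $g$ and $g'$ vanish at $\pm\frac12$, both $\gamma$ and $\gamma'$ are $O(t^{-2})$. We may therefore differentiate termwise, which gives $\mathcal E'(1^-)=2\sum_k\gamma(k)\gamma'(k)$.

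At positive integers, $\gamma(k)=-(-z)^k$. Insert $g'(f)=-4\pi\sum_{m\ge1}\gamma(m)\sin2\pi mf$ into $\gamma'(k)=-\int fg'(f)\cos(2\pi kf)\,df$. The result is
$$\gamma'(k)=(-1)^k\Big(\sum_{m\ge1}\frac{z^m}{m+k}+\sum_{m\ge1,\ m\ne k}\frac{z^m}{m-k}\Big).$$
In $\sum_k\gamma(k)\gamma'(k)$, the terms containing $m-k$ cancel by antisymmetry. Hence
$$\mathcal E'(1^-)=-2\sum_{k,m\ge1}\frac{z^{k+m}}{k+m}=C-\frac{2z}{1-z},$$
and
$$\Phi'(1^-)=2C-\frac{4z}{1-z^2}=4\ln\frac{1+s}2-s+\frac1s .$$
By concavity, $\theta_\infty<1$ exactly when this expression is negative, which is (11).

The expression vanishes at $s=1$ and tends to $-\infty$ as $s\to\infty$. Its derivative in $s$ is
$$-\frac{(s-1)(s^2-2s-1)}{s^2(s+1)},$$
which is positive for $1<s<1+\sqrt2$ and negative afterwards. So there is exactly one root with $s>1$. It is $s\approx3.645$, which corresponds to $\rho_c\approx6.14$. ∎
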